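# Self-assessment in possibilistic instance-based learning: leave-one-out bounds for max–min rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic instance-based learning, in its basic form, combines the evidence of stored cases by maxima and minima instead of sums. It is shown that this syntactic property alone enables a learner to estimate its own error. Consider any rule whose loss lies in $[0,1]$ and is given by a fixed formula in which maxima and minima over the case base are nested at most $q$ deep. The instance space, the similarity measures and all other connectives need only be measurable. For $n$ independent, identically distributed cases, the leave-one-out estimate has mean square error $O((\ln n)^{q-1}/n)$ and satisfies an exponential inequality on the same scale. For every $q$, this order is attained in the worst case. As a consequence, possibility degrees can be calibrated without setting data aside. The limits of the result are determined as well. Counting up to $k_n$ cases preserves the worst-case consistency of the estimate, for all fixed formula sizes, exactly when $k_n=n^{o(1)}$. Among continuous t-conorms, only the maximum admits the guarantee.

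*Keywords:* Possibility theory; Instance-based learning; Leave-one-out estimation; Algorithmic stability; Bounded-depth circuits

## 1. Introduction

A learning system should be able to say how far its predictions can be trusted. If no data can be spared for testing, the natural method is to remove each example in turn and predict it from the others. This leave-one-out estimate can be completely wrong. The known guarantees mostly concern particular rules, or assume that the rule is stable under small changes of the data. Proving stability is then the main difficulty, especially if the instance space has no geometric structure.

This is the situation in Hüllermeier's possibilistic approach to instance-based learning (IBL) [14]. Its similarity measures need not be transitive, stored cases are discounted in the light of other cases, and decision principles may be written freely in fuzzy logic. The approach aims at a learner that recognizes the limits of its knowledge. It also stresses the difference between the *existence* of evidence, expressed by a maximum, and its *frequency*, expressed by a sum.

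The present paper connects these two themes. We prove that every learner defined by a fixed formula whose only aggregations over the cases are maxima and minima can assess itself. Throughout, cases are independent and identically distributed, and losses lie in $[0,1]$. The table gives the mean square error of the leave-one-out estimate, in the worst case over distributions and over formulas of a sufficiently large fixed size.

| Aggregation over the cases | Worst-case mean square error | Result |
|---|---|---|
| Max and min, nested $q$ deep | $\Theta((\ln n)^{q-1}/n)$ | Theorems 4 and 6 |
| In addition, counting up to $k_n$ | Tends to $0$ for all sizes iff $k_n=n^{o(1)}$ | Theorem 7 |
| Max and min, then one weighted vote | $n^{-1/2+o(1)}$ | Theorem 8, Proposition 9 |
| Any other continuous t-conorm inside a max | At least $1/4$ | Proposition 9 |

In the third row, the target is the average error of the $n$ rules obtained by deleting one case. In the other rows, it is the error of the rule built from all cases.

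The main result is the first row, together with the exponential inequality behind it. Its hypothesis can be checked by reading the definition of the learner. The proof regards the learner as a bounded-depth circuit whose input bits select the cases.

Section 2 reviews possibilistic IBL and earlier work, and Section 3 defines max–min rules. The combinatorial tools are developed in Section 4 and applied in Section 5. Section 6 deals with frequency information, and Section 7 gives a summary.

## 2. Background

### 2.1. Possibilistic extrapolation

A case is a pair $z=\langle x,\lambda\rangle$ of an instance and a label, taken from a measurable space $\mathcal X\times\mathcal L$. A case base $T$ is a finite non-empty sequence of cases $z_u=\langle x_u,\lambda_u\rangle$. In [14], the support of a hypothetical case $z$ is

$$\delta(z,T)=\bigoplus_u\; m_u\big(\sigma_{\mathcal X}(x,x_u)\big)\otimes\sigma_{\mathcal L}(\lambda,\lambda_u), \tag{1}$$

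and a label with maximal support is predicted. Here $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ are similarity measures, $\otimes$ is a t-norm, and $\oplus$ is a t-conorm, the basic choice being $\oplus=\max$.

The modifier $m_u$ discounts atypical cases. In the implemented system, POSSIBL, it has the form $m_u(t)=\exp(-\gamma_u(1-t))$. Each observation $z_v$ imposes a lower bound $\gamma(z_u,z_v)$ on the discounting rate, so that

$$\gamma_u=\max_v\gamma(z_u,z_v). \tag{2}$$

### 2.2. Leave-one-out estimation

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\mu$, and let $S^i$ be $S$ without its $i$th entry. For a measurable function $f(z,T)\in[0,1]$, put

$$R=\int f(z,S)\,\mu(dz),\qquad \hat R=\frac1n\sum_{i=1}^n f(z_i,S^i),\qquad \bar R=\frac1n\sum_{i=1}^n\int f(z,S^i)\,\mu(dz).$$

If $f$ indicates a misclassification, $R$ is the error of the trained classifier and $\hat R$ its leave-one-out estimate. If $f$ indicates that no label is well supported, $R$ measures the learner's ignorance.

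Rogers and Wagner [25] and Devroye and Wagner [7] obtained mean square error $O(1/n)$ for *local* rules, whose decisions depend on a fixed number of nearest neighbors. Exponential inequalities with dimension-dependent constants can be found in [5,7]. Potential function rules are treated in [8]. Maurer [21] and Yi [29] study leave-one-out estimates of the mass covered, or left uncovered, by neighborhoods of sample points.

The general theory takes stability as a hypothesis [4,9,17]. The same holds for the coverage of leave-one-out prediction sets, conditional on the training data [19], which can fail without further assumptions [2]. Stability can be enforced by bagging [27], but this changes the learner. Certifying it by black-box tests is essentially impossible with limited data [18].

Our tools come from circuit complexity. First-order formulas correspond to bounded-depth circuits, which cannot compute parity [1,10,12] and have small average sensitivity [3,20]. Once a learner has been translated into such a circuit, the latter fact leads to mean square bounds by the classical stability argument. To the best of our knowledge, this use of the correspondence is new, as are the exponential inequality for nested rules and the matching lower bound.

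## 3. Max–min rules

### 3.1. Definition

Variables range over the positions of the case base. For a tuple $\mathbf u$ of positions, let $[\mathbf u]$ consist of the cases stored there, together with the information which positions are equal and which precede which.

An *expression* with free variables $\mathbf u$ has the form

$$E=\Phi\Big(z,[\mathbf u],\ \max_{\mathbf v_1}E_1,\ \dots,\ \max_{\mathbf v_j}E_j\Big),\qquad j\ge0. \tag{3}$$

Each $\mathbf v_i$ is a non-empty tuple of new variables, and $E_i$ is an expression with free variables $(\mathbf u,\mathbf v_i)$. The *connective* $\Phi$ is an arbitrary, everywhere defined measurable function with values in some $\mathbb R^a$. Vectors are ordered lexicographically.

A *max–min rule* $f(z,T)$ is a real-valued expression without free variables. For positive integers $q,m,r$, it has *type* $(q,m,r)$ if its max signs are nested at most $q$ deep, there are at most $m$ of them, and they bind at most $r$ variables altogether.

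Minima are obtained by a change of sign. A leading coordinate in $\{0,1\}$ restricts the range of a maximum, and a trailing coordinate retrieves information about the maximizer.

### 3.2. Examples

With $\oplus=\max$, the support (1) has type $(1,1,1)$ without discounting and type $(2,2,2)$ with the discounting (2). This remains true if a case is discounted only by later observations. (Infinite rates are handled by rescaling $[0,\infty]$ to $[0,1]$.) With $c$ labels, the misclassification indicator has type $(2,2c,2c)$.

The $k$ nearest neighbors of a query are retrieved by one maximum over $k$-tuples, with ties broken by label. Hence, for fixed $k$, local rules have depth one. Wilson's editing [28] followed by a nearest neighbor decision has depth two, and every further round of editing adds one level.

Any principle composed of "there is a case such that" and "for all cases", with arbitrary fuzzy relations and connectives, is a max–min rule as well.

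Our main interest is in $q\ge2$. Such rules are generally not local, since the weight of a case can depend on cases far from the query.

## 4. Max–min circuits

In this section, $\omega$ is uniform on $\{-1,+1\}^n$. The *sensitivity* $s_f(\omega)$ is the number of bits whose flipping changes $f(\omega)$.

A *restriction* fixes some bits and leaves the others free. A *$p$-random restriction* is obtained by putting each index into a set $J$ with probability $p$, independently of everything else, and fixing the bits outside $J$ to their values in $\omega$.

### 4.1. Decision lists

A *list of width $w\ge1$* is a finite sequence of terms, each carrying a value. A term is a conjunction of at most $w$ literals on distinct bits. Every input must satisfy some term, and the list returns the value of the first such term. We use two closure properties.

- **(L1)** A maximum of finitely many decision trees of depth at most $w$ is a list of width $w$. To see this, order all their paths by decreasing value.
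- **(L2)** A function of $m$ lists of width $w$ is a list of width $mw$. To see this, order lexicographically the consistent conjunctions of one term from each list.

The *canonical evaluation* of a list under a restriction $\tau$ takes the first term $\Gamma$ not falsified by $\tau$. If $\Gamma$ has no free bits, the evaluation is finished. Otherwise it queries these bits, which form a *block*, adds the answers to $\tau$, and repeats. This defines the *canonical tree*. Since all terms before $\Gamma$ are falsified by $\tau$, we have:

- **(L3)** If $\tau^*$ extends $\tau$ and satisfies $\Gamma$, then $\Gamma$ is the first term satisfied by $\tau^*$.

The first lemma is a version for lists of the multi-switching lemma of Håstad [13] and Impagliazzo, Matthews and Paturi [15]. We include a proof by Razborov's encoding method [24].

**Lemma 1.** *Let $g_1,\dots,g_M$ be lists of width $w$, and let $\ell\ge0$ be an integer with $M\le2^{\ell+1}$. To each restriction $\rho$ one can assign a decision tree on its free bits, of depth $D(\rho)$, with two properties. At every leaf, each $g_j$ has a decision tree of depth at most $\ell$. For a $p$-random restriction and $t\ge1$,*

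$$\Pr(D=t)\le\Big(\frac{48pw}{1-p}\Big)^t .$$

**Proof.** The tree is built in rounds. If all canonical trees under the current restriction have depth at most $\ell$, stop. Otherwise take the first $g_j$ for which this fails, and the first root-to-leaf path of length greater than $\ell$ in its canonical tree. Call this the *trial path*. Query all its bits and start a new round.

Suppose $D(\rho)=t$, and fix a branch of length $t$. It has at most $t/(\ell+1)$ rounds. Each of its bits belongs to a block of a trial path. Extend $\rho$ to $\rho^*$ by giving each such bit the value that satisfies its literal in the term of that block.

For each of the $t$ bits, in order, record:

- its place in the term;
- its value on the trial path and its value on the branch;
- whether it ends a round, ends only a block, or does neither.

There are at most $(12w)^t$ such records. Record also the list used in each round, for which there are at most $M^{t/(\ell+1)}\le2^t$ choices.

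These data and $\rho^*$ determine $\rho$. Start from $\rho^*$ and process the blocks in order. After each block, overwrite its bits with their trial values. After each round, overwrite its bits with their branch values. Before each block, the restriction thus maintained extends the one under which the block was selected, and it satisfies the term of the block. By (L3) the term can be identified, and the recorded places identify the bits. Freeing all $t$ bits gives $\rho$.

Thus each $\rho^*$ arises from at most $(24w)^t$ restrictions $\rho$. Since $\Pr(\rho)=(2p/(1-p))^t\Pr(\rho^*)$, summation proves the claim. □

For $p=1/(1000w)$ we obtain $\Pr(D=t)\le20^{-t}$. Hence, using Jensen's inequality for the second bound,

$$\mathbb E e^{2D}\le2,\qquad \mathbb E e^{uD}\le e^{u/2}\quad(0\le u\le2). \tag{4}$$

### 4.2. Guessing each bit from the others

A *guessing system* consists of functions $f_1,\dots,f_n$ with values in $[-1,1]$ such that $f_i$ does not depend on $\omega_i$. Its *score* is

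$$Z=\sum_{i=1}^n\omega_if_i(\omega).$$

The summands have mean zero but can be strongly dependent. If $f_i=\prod_{j\ne i}\omega_j$, then $|Z|=n$.

The next lemma limits this effect. It is related to the coding lemma of Paturi, Pudlák and Zane [23] and the unpredictability theorem of Meir and Wigderson [22], which concern certificates that individually predict a bit.

**Lemma 2.** *If all $f_i$ in a guessing system are lists of width $w$, then $\mathbb E e^{\theta Z}\le e^{100wn\theta^2}$ for all real $\theta$.*

**Proof.** For $|\theta|\ge1/(48w)$ this follows from $|Z|\le n$. Assume $|\theta|<1/(48w)$. By substituting a constant, we may suppose that the list $f_i$ does not mention $\omega_i$.

For a restriction $\rho$ with free set $I$, let $c(\rho)\in[-1,1]$ be the average of $\prod_{i\in I}\omega_if_i(\omega)$ over its completions. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,

$$e^{-n\theta^2}\,\mathbb E e^{\theta Z}\le\mathbb E\prod_i(1+\theta\omega_if_i)=2^{-n}\sum_\rho(2\theta)^{|I|}c(\rho). \tag{5}$$

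We count the restrictions with $c(\rho)\ne0$.

*A decision tree.* Given $\rho$, run the following procedure with an initially empty queue.

1. If the queue is non-empty, remove its first index $j$ and evaluate $f_j$ canonically. Append the indices of all bits queried in this evaluation to the queue.
2. If the queue is empty, take the smallest unqueried $j\in I$ for which the canonical evaluation of $f_j$ would make a query. Call $j$ a *root*, query $\omega_j$, and put $j$ into the queue. If there is no such $j$, stop.

At every leaf, all $f_j$ with $j\in I$ are constant. A leaf at which some bit of $I$ is unqueried therefore contributes zero to $c(\rho)$.

So if $I\neq\emptyset$ and $c(\rho)\ne0$, we can fix a run that queries all of $I$. Let it have $a\ge1$ roots and $t$ other bits. Querying a root $j$ does not affect the list $f_j$, so every root is immediately followed by a non-root. Thus $t\ge a$. Moreover, the roots appear in increasing order, because a finished evaluation remains finished when further bits are fixed.

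*Encoding.* Complete $\rho$ to a point $\omega^*$ as follows. Each root receives its answer in the run. Each non-root receives the value satisfying its literal in the term for which it was queried. Record the set of roots and, for each non-root in order:

- its place in the term, and its answer;
- whether it ends an evaluation, ends only a block, or does neither;
- whether its own list makes a query when its turn comes.

From these data the queue can be simulated, taking the next root whenever it is empty. Start from $\omega^*$ and overwrite each recovered block with its answers. The point thus maintained extends the current restriction of the run and satisfies the term of the next block. By (L3), that block can be recovered. In the end we know $I$, and hence $\rho$.

Consequently, at most $2^n\binom na(12w)^t$ restrictions have parameters $(a,t)$. The right-hand side of (5) is at most

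$$1+\sum_{a\ge1}\binom na(2|\theta|)^a\sum_{t\ge a}(24w|\theta|)^t\le1+2\sum_{a\ge1}\binom na(48w\theta^2)^a\le(1+96w\theta^2)^n .$$

The lemma follows. □

### 4.3. Several layers

Fix positive integers $m,r,M$. A *$(q,v)$-circuit* has at most $M$ gates, arranged in $q$ layers. The gates of the first layer are lists of width $v$. Every other gate is the maximum of finitely many *inputs*, each a function of at most $r$ bits and at most $m$ gates from lower layers. An *output* is any function of at most $m$ gates. Put

$$\ell=\lfloor\log_2M\rfloor,\qquad w=r+m\ell,\qquad B(q,v)=2000\,mv\,(2000\,w)^{q-1}.$$

**Proposition 3.** *For a $(q,v)$-circuit and $B=B(q,v)$, the following holds.*

*(i) Every guessing system consisting of outputs satisfies $\mathbb E e^{\theta Z}\le e^{1+Bn\theta^2}$ for all real $\theta$.*

*(ii) Every output $f$ satisfies $\mathbb E e^{s_f/B}\le2$.*

**Proof.** For $|\theta|\ge1/B$, we have $\theta Z\le Bn\theta^2$ pointwise. For (i), it is therefore enough to prove

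$$\mathbb E e^{\theta Z}\le\exp(Bn\theta^2+B|\theta|), \tag{6}$$

and only $|\theta|<1/B$ needs an argument. We prove (6) and (ii) by induction on $q$, for all $n$ and $v$.

Let $Z_J$ and $s_J$ be the contributions of the indices in $J$ to $Z$ and $s_f$. For the free set $J$ of a $p$-random restriction, $\mathbb E(Z_J\mid\omega)=pZ$ and $\mathbb E(s_J\mid\omega)=ps_f$. By Jensen's inequality,

$$\mathbb E e^{\theta Z}\le\mathbb E e^{\theta Z_J/p},\qquad \mathbb E e^{s_f/B}\le\mathbb E e^{s_J/(pB)}. \tag{7}$$

Let $q=1$. By (L2), outputs are lists of width $mv$, and Lemma 2 gives (6). For (ii), apply Lemma 1 to $f$ alone, with residual depth $0$ and $p=1/(1000mv)$. Only queried bits of $J$ can be sensitive, so $s_J\le D$. Now (4) and (7) give (ii).

Let $q\ge2$, $p=1/(1000v)$ and $B'=B(q-1,w)$, so that $B=2B'/p$. Apply Lemma 1 to the first layer. Condition on the restriction and on the leaf reached by $\omega$. The unqueried bits of $J$ are still uniform.

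On this subcube, first-layer gates have decision trees of depth at most $\ell$. The inputs of second-layer gates thus have trees of depth at most $w$. By (L1), the gates of both layers are lists of width $w$. Merging the two layers gives a $(q-1,w)$-circuit. The queried bits contribute at most $D$ in absolute value to $Z_J$ and to $s_J$.

Put $\vartheta=\theta/p$, so that $|\vartheta|\le1/(2B')$. The induction hypothesis and the Cauchy–Schwarz inequality give

$$\mathbb E e^{\vartheta Z_J}\le e^{B'|\vartheta|}\big(\mathbb E e^{2|\vartheta|D}\big)^{1/2}\big(\mathbb E e^{2B'\vartheta^2|J|}\big)^{1/2}.$$

By (4), the middle factor is at most $e^{|\vartheta|/2}$. Since $\mathbb E e^{u|J|}\le e^{2pnu}$ for $0\le u\le1$, the last factor is at most $e^{2B'pn\vartheta^2}=e^{Bn\theta^2}$. As $(B'+1/2)|\vartheta|\le B|\theta|$, this proves (6).

Finally, let $s'$ be the sensitivity of $f$ on the subcube. Then

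$$\mathbb E e^{s_f/B}\le\mathbb E e^{(D+s')/(2B')}\le\big(\mathbb E e^{D/B'}\big)^{1/2}\big(\mathbb E e^{s'/B'}\big)^{1/2}\le2. \qquad\square$$

## 5. Self-assessment of max–min rules

### 5.1. The main inequality

We treat families of rules, so that a rule may be selected after its estimate has been inspected. A family has *at most $N$ behaviors* if, for every sequence $W$ of $2n+1$ cases, it induces at most $N$ functions on the pairs (entry of $W$, non-empty subsequence of $W$). In particular, a family of $N$ rules has this property.

**Theorem 4.** *Let $\mathcal F$ be a countable family of $[0,1]$-valued max–min rules of type $(q,m,r)$ with at most $N$ behaviors, and put*

$$B=(22000\,mr)^q(\ln n)^{q-1}.$$

*For every distribution $\mu$, $n\ge2$ and $0<d<1$, with probability at least $1-d$ over $S\sim\mu^n$,*

$$\sup_{f\in\mathcal F}|\hat R-R|\le2\sqrt{\frac{B\ln(11N/d)}n}+\frac{B\ln(8N\sqrt n/d)}n. \tag{8}$$

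*For a single rule, $\mathbb E(\hat R-R)^2=O((\ln n)^{q-1}/n)$, with a constant depending only on the type.*

**Proof.** We may assume $m\le r$. We shall construct $(q,r)$-circuits with parameters $2m$, $r$ and $M=m(2n)^r$. For these, $\ell\le3r\log_2n$ and $w\le11mr\ln n$. Proposition 3 therefore holds with the present $B$.

*Step 1: comparison of $\hat R$ and $\bar R$.* Draw $2n$ independent cases $z_1^+,z_1^-,\dots,z_n^+,z_n^-$ and, independently, a uniform $\omega$. Put $z_i=z_i^{\omega_i}$, so that $S\sim\mu^n$. With the $2n$ cases fixed, the functions

$$f_i(\omega)=f(z_i^+,S^i)-f(z_i^-,S^i)$$

form a guessing system. The unselected cases are independent of $S$, so its score satisfies

$$\mathbb E(Z\mid S)=n(\hat R-\bar R). \tag{9}$$

Introduce one gate for each query $z_i^\pm$, each max sign of $f$, and each assignment of positions other than $i$ to its free variables. There are at most $2n\cdot m\cdot n^{r-1}\le M$ gates. Arrange them by nesting depth, innermost first.

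By (3), each input depends on at most $r$ bits, which select the cases at its positions, and on at most $m$ lower gates. By (L1), first-layer gates are lists of width $r$. Each $f_i$ is a function of at most $2m$ gates.

Let $U=\sup_f|\hat R-\bar R|$. For fixed cases, $\mathcal F$ gives rise to at most $N$ guessing systems. By (9), Jensen's inequality and Proposition 3(i),

$$\mathbb E e^{\theta nU}\le2eNe^{Bn\theta^2}\qquad(\theta>0).$$

Taking $\theta=\varepsilon/(2B)$ in Markov's inequality yields

$$\Pr(U>\varepsilon)\le2eN\exp\big(-n\varepsilon^2/(4B)\big). \tag{10}$$

*Step 2: comparison of $\bar R$ and $R$.* Fix a query $z$ and let

$$V(z,S)=\sup_f\operatorname{card}\{i: f(z,S)\ne f(z,S^i)\}.$$

Draw $2n$ independent cases and a uniform $\omega\in\{-1,+1\}^{2n}$. Let $T(\omega)$ be the subsequence of cases whose bit is $+1$.

With the cases fixed, build a circuit as before, with variables now ranging over all $2n$ positions. In each maximum, replace the input $E$ by $(1,E)$ if all newly bound positions are present, and by the zero vector otherwise. The next connective drops the leading coordinate. This circuit has at most $M$ gates and computes $f(z,T(\omega))$ whenever $T(\omega)$ is non-empty.

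With probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$, the sequence $T(\omega)$ has length $n$. Given this event, it has law $\mu^n$. Deleting a case amounts to flipping a bit. Applying Proposition 3(ii) to one rule of each behavior, we obtain

$$\mathbb E e^{V(z,S)/B}\le4N\sqrt n .$$

Moreover, $n\sup_f|\bar R-R|\le\int V(z,S)\,\mu(dz)$. By Jensen's and Markov's inequalities,

$$\Pr\Big(\sup_f|\bar R-R|>\varepsilon\Big)\le4N\sqrt n\,e^{-n\varepsilon/B}. \tag{11}$$

Making each of (10) and (11) at most $d/2$ gives (8). Integrating them for $N=1$ gives

$$\mathbb E(\hat R-R)^2=O\big(B/n+(B\ln n/n)^2\big) \tag{12}$$

with an absolute constant. For a fixed type, the first term dominates. □

The bound involves neither a dimension nor any property of the similarity measure. For the max version of POSSIBL, with discounting and a fixed finite label set, the error is estimated to within $O(\sqrt{\ln n/n})$ in root mean square. Choosing among $N$ similarity measures by their estimates affects (8) only through $\ln N$.

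### 5.2. Calibrated possibility degrees

A degree of support may have a purely ordinal meaning. It can be given a frequency meaning by comparing it with the support that the stored cases receive from each other:

$$\pi_S(z)=\frac1n\operatorname{card}\{i:\delta(z_i,S^i)\le\delta(z,S)\}.$$

This is a jackknife counterpart of the conformal plausibilities of Cella and Martin [6].

**Corollary 5.** *Let $\delta$ be a max–min rule of type $(q,m,r)$, and let $\varepsilon$ be the right-hand side of (8) with $N=(2n+1)^{r+1}+1$. With probability at least $1-d$ over $S\sim\mu^n$,*

$$\mu\{z:\pi_S(z)\le\alpha\}\le\alpha+\varepsilon\qquad\text{for all }\alpha\in[0,1].$$

**Proof.** The value $\delta(z,T)$ is determined by $z$ and by maximizing positions for all variables, chosen from the outside in. On a sequence of $2n+1$ cases, it thus takes at most $(2n+1)^{r+1}$ values. Hence the indicators of $\{\delta\le t\}$, $t\in\mathbb Q$, have at most $N$ behaviors. They are rules of the same type as $\delta$.

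Let $F$ be the distribution function of $\delta(\cdot,S)$ under $\mu$, and $\hat F$ the empirical distribution function of the values $\delta(z_i,S^i)$. By Theorem 4 and right-continuity, $\sup|F-\hat F|\le\varepsilon$ with probability at least $1-d$. In that case, $\pi_S(z)\le\alpha$ implies $F(\delta(z,S))\le\alpha+\varepsilon$, an event of $\mu$-probability at most $\alpha+\varepsilon$. □

Thus, for most case bases, the labels with calibrated possibility above $\alpha$ include the true label of a new case with probability at least $1-\alpha-\varepsilon$.

### 5.3. The price of nesting

Each level of nesting costs a logarithm in Theorem 4. We now show that this is unavoidable. The construction uses random formulas modeled on those of Sipser [26]. High sensitivity alone is not enough, since the errors on different deleted cases must also be correlated.

**Theorem 6.** *For every $q\ge1$ there is a binary classifier on a countable instance space whose misclassification indicator has type $(q,2q,8q)$ and which has the following property. For every sufficiently large $n$, there is a distribution such that*

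$$\mathbb E(\hat R-R)^2\ge\frac1{100\,n}\Big(\frac{\ln n}4\Big)^{q-1}.$$

**Proof.** Labels will be uniform on $\{-1,+1\}$ and independent of the instances, so that $R=1/2$. For $q=1$, a constant classifier has mean square error $1/(4n)$.

Let $h=q-1\ge1$. It suffices to construct a classifier on a finite space $\mathcal X_n$ for each large $n$, always with the same formula shape. On the disjoint union of these spaces, the connectives can read $n$ from the query.

Let instances be uniform on $\mathcal X_n=\{1,\dots,\lceil\sqrt n\rceil\}\times\{1,\dots,n^3\}$, and call the first coordinate the *tag*. Let $G$ be the event that the $n$ instances are distinct and every tag occurs at least twice. By a union bound, $\Pr(G)\ge1/2$ for large $n$.

*Random tests.* We define random $\{0,1\}$-valued functions of a set $T$ of cases. A test of level $1$ equals $1$ iff $T$ avoids a random set, which contains each case independently with probability $\beta=1-n^{-1/n}$. A test of level $j+1$ equals $1$ iff $W_j$ independent tests of level $j$ all equal $0$.

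For $n$-element sets $T,T'$ with $n-1$ common elements and a test $F$ of level $j$, put

$$p_j=\Pr(F(T)=1),\qquad \kappa_j=\Pr(F(T)=1,\ F(T')=0).$$

These numbers do not depend on the sets. We have $p_1=1/n$ and $\kappa_1/p_1=\beta\ge\ln n/(2n)$.

Choose $W_j$ as the largest integer with $(1-p_j)^{W_j}\ge1/n$. Inductively, for large $n$,

$$1/n\le p_j\le2/n,\qquad W_j\le n\ln n,\qquad W_jp_j\ge\tfrac12\ln n .$$

A test of level $j$ vanishes on both sets with probability $1-p_j-\kappa_j$. Therefore

$$\frac{\kappa_{j+1}}{p_{j+1}}=1-\Big(1-\frac{\kappa_j}{1-p_j}\Big)^{W_j}\ge\tfrac12\min\{1,W_j\kappa_j\}.$$

By induction, $\kappa_j/p_j\ge(\tfrac14\ln n)^j/n$ for $j\le h$ and large $n$. With $K=\lceil1/\kappa_h\rceil$, it follows that

$$K\le n^2,\qquad Kp_h\le2n\,(4/\ln n)^h. \tag{13}$$

*The classifier.* Take independent tests $F_1,\dots,F_K$ of level $h$ and independent uniform signs $\xi_1,\dots,\xi_K$. For a query instance $x$, let

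$$\Delta_k(x,T)=F_k(T\cup\{\langle x,+1\rangle\})-F_k(T\cup\{\langle x,-1\rangle\}).$$

Predict $\xi_k\Delta_k$ for the largest $k$ with $\Delta_k\ne0$, and $+1$ if there is none.

To express this in the form (3), name the integers up to $n^2$ by quadruples of tags. A test of level $1$ needs one maximum over one variable. Each higher level needs one maximum over four variables, whose tags name a subtest. Quadruples that name nothing contribute zero. The outermost maximum, again over four variables, is applied to $(|\Delta_k|,k,\xi_k\Delta_k)$ and contains two chains of tests, one for each label.

The resulting rule has type $(q,2q,8q)$. It agrees with the description above whenever all tags occur in $T$. On $G$, this holds for every $T=S^i$.

*The estimate.* Fix instances in $G$, and take expectations over labels, tests and signs. Let $g_i$ be the prediction for $x_i$ from $S^i$, and put

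$$Z=\sum_i\lambda_ig_i,\qquad H=\sum_k\xi_kF_k(S).$$

Then $\hat R-R=-Z/(2n)$ and $\mathbb EH^2=Kp_h$. Averaging first over $\lambda_i$, on which $g_i$ does not depend, and then over the signs, we get

$$\mathbb E(\lambda_ig_iH)=\tfrac12\,\mathbb E\Big(g_i\sum_k\xi_k\Delta_k(x_i,S^i)\Big)=\tfrac12\Pr\big(\Delta_k(x_i,S^i)\neq0\text{ for some }k\big).$$

The right-hand side equals $\tfrac12(1-(1-2\kappa_h)^K)\ge\tfrac12(1-e^{-2})\ge2/5$. By Cauchy–Schwarz and (13),

$$\mathbb EZ^2\ge\frac{(2n/5)^2}{Kp_h}\ge\frac{2n}{25}\Big(\frac{\ln n}4\Big)^h .$$

Divide by $4n^2$ and use $\Pr(G)\ge1/2$. The claimed bound holds on average over tests and signs, and hence for some fixed choice of them. □

## 6. Existence versus frequency

In [14], frequency information enters through quantifiers such as "a few" and through compensating t-conorms. We examine how much of it is compatible with leave-one-out assessment.

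### 6.1. Counting a few cases

Allow, in place of any max sign in (3), the quantifier

$$\operatorname{count}^k_uE=\min\big\{k,\operatorname{card}\{u:E(u)>0\}\big\},$$

where $E$ is real-valued. In the type of a rule, it is counted like a max sign.

**Theorem 7.** *Let $(k_n)$ be a sequence of positive integers. Consider the supremum of $\mathbb E(\hat R-R)^2$ at sample size $n$ over all spaces, distributions and $[0,1]$-valued rules of a fixed type that may use $\operatorname{count}^{k_n}$. This supremum tends to zero for every type if and only if $\ln k_n/\ln n\to0$.*

**Proof.** Write $k=k_n$. Since connectives can see which positions coincide, we may substitute

$$\operatorname{count}^k_uE=\max_{u_1,\dots,u_k}\operatorname{card}\{u_j:E(u_j)>0\}.$$

This turns a rule of type $(q,m,r)$ into a max–min rule of type $(q,mk^q,rk^q)$. If $k=n^{o(1)}$, then $B=n^{o(1)}$, and (12) tends to zero.

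Conversely, suppose $k\ge n^c$ for some $c>0$ and infinitely many $n$. Put $h=\lceil3/c\rceil$. Let instances be uniform words in $\{1,\dots,k\}^h$, with independent uniform labels in $\{0,1\}$. With probability at least $1-1/n$ the instances are distinct, which we now assume.

Let $P_j(u)$ be the sum modulo $2$ of the labels of all stored cases sharing their first $j$ letters with $x_u$. Then $P_h(u)=\lambda_u$. For $j<h$, $P_j(u)$ is the parity of the number of positions $v$ such that

- $x_v$ shares its first $j$ letters with $x_u$;
- no earlier case shares its first $j+1$ letters with $x_v$;
- $P_{j+1}(v)=1$.

The second condition needs one maximum and ensures that there are at most $k$ such positions. Hence the parity $P_0$ of all stored labels is expressed by a rule whose type depends only on $h$.

Predict $P_0$. A deleted case is then classified correctly iff the sum of all $n$ labels is even. Thus $\hat R\in\{0,1\}$, whereas $R=1/2$. □

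### 6.2. A final vote

A *voting rule* has the form

$$f(z,T)=\Psi(z,\operatorname{sign}\Sigma_1,\dots,\operatorname{sign}\Sigma_c)\in[0,1],\qquad\Sigma_j=\sum_{\mathbf v}E_j(\mathbf v),$$

where $\Psi$ is measurable and the $E_j$ are real-valued expressions of the form (3). Its type $(q,m,r)$ counts the max signs as before, and $r$ includes the summation variables.

For finitely many labels, this covers the decision derived from (1) and (2) with any strict t-conorm, such as the probabilistic sum. An additive generator turns each comparison of two supports into the sign of a sum, and one further sum per label detects infinite weights.

A sum can distinguish $n$ cases from $n-1$, so we compare $\hat R$ with $\bar R$. We use Kane's theorem [16] in the following form. If $P$ is a real polynomial of degree at most $w$ in at most $n$ bits, $n\ge3$, then the indicator of $\{P>0\}$ has expected sensitivity at most $C_w\sqrt n(\ln n)^{C_w}$. The reduction to polynomial thresholds by restrictions is in the spirit of [11].

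**Theorem 8.** *For every voting rule, distribution and $\varepsilon>0$,*

$$\mathbb E(\hat R-\bar R)^2\le C\,n^{-1/2+\varepsilon},$$

*where $C$ depends only on $\varepsilon$, $c$ and the type.*

**Proof.** We may assume that $n$ is large. Use the guessing system from Step 1 of Theorem 4. By (9), $n^2\,\mathbb E(\hat R-\bar R)^2\le\mathbb EZ^2$.

Fix the $2n$ cases, and let $\partial_jf_i$ be half the difference between the values of $f_i$ at $\omega_j=+1$ and $\omega_j=-1$. For $i\ne j$, we have $\mathbb E(\omega_if_i\,\omega_jf_j)=\mathbb E(\partial_jf_i\,\partial_if_j)$. Therefore

$$\mathbb EZ^2\le n+\sum_{i\ne j}\mathbb E(\partial_jf_i)^2\le n+\sum_i\mathbb Es_{f_i}.$$

Each $f_i$ is determined by $4c$ indicators of events $\{\pm\Sigma_j>0\}$. It suffices to show $\mathbb Es_g=O(n^{1/2+\varepsilon})$ for each such indicator $g$.

Every summand of the sum in question depends on at most $r$ bits and $m$ gates of a circuit with $q$ layers and at most $mn^r$ gates. Put

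$$\eta=\varepsilon/(2q),\qquad p=n^{-\eta},\qquad \ell=\lceil2(r+1)/\eta\rceil,\qquad w=r+m\ell .$$

For large $n$, we have $48pw/(1-p)\le n^{-\eta/2}\le1/2$. Apply Lemma 1 to a single list of width $w$, with residual depth $0$. After a $p$-random restriction, this list has a decision tree of depth at most $\ell$, except with probability at most $n^{-\eta\ell/2}\le n^{-r-1}$.

Perform $q$ such restrictions in succession. If the gates below layer $j$ have trees of depth at most $\ell$, those in layer $j$ are lists of width $w$ by (L1), and the preceding bound applies to the $j$th restriction. So, except with probability at most $m/n$, all gates end up with trees of depth at most $\ell$. Each summand then has a tree of depth at most $w$, and the sum is a polynomial of degree at most $w$.

The combined restriction $\rho$ is $p^q$-random. Kane's theorem gives

$$p^q\,\mathbb Es_g=\mathbb Es_{g|\rho}\le m+C_w\sqrt n(\ln n)^{C_w}.$$

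Since $p^q=n^{-\varepsilon/2}$, the claim follows. □

### 6.3. Other t-conorms

Majority and parity are the standard counterexamples for leave-one-out estimation (cf. [7,8,17]). Every continuous t-conorm other than the maximum can produce both.

**Proposition 9.** *Let $\oplus\ne\max$ be a continuous t-conorm and $n\ge2$. There are a reflexive, symmetric similarity measure and a distribution with binary labels for which the following holds.*

*(i) If $n$ is even, the decision derived from (1) without discounting satisfies $R=\bar R=1/2$ and $\Pr(\hat R=1)\ge1/\sqrt{2n}$.*

*(ii) A classifier that compares two $\oplus$-aggregates inside one maximum satisfies $R=\bar R=1/2$ and $|\hat R-R|=1/2$ almost surely.*

**Proof.** An idempotent t-conorm equals the maximum, so there is a $b$ with $b\oplus b>b$. Write $a^{(j)}$ for the $j$-fold $\oplus$-sum of $a$, with $a^{(0)}=0$. By continuity, choose $a$ with $a^{(n)}=b$.

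If $a^{(j)}=a^{(j+1)}$ for some $j<n$, the sequence is constant from $j$ on. Then $b\oplus b=a^{(2n)}=b$, a contradiction. Thus $a^{(0)}<a^{(1)}<\dots<a^{(n)}$.

Let instances be uniform on $[0,1]$, with similarity $a$ between distinct instances. Let labels be independent and uniform on $\{0,1\}$, with similarity $0$ between the two labels. Every classifier has $R=\bar R=1/2$. Almost surely, comparing supports amounts to comparing numbers of cases.

(i) The decision is a majority vote. With probability $\binom n{n/2}2^{-n}\ge1/\sqrt{2n}$, both labels are equally frequent in $S$. Every deleted case is then outvoted.

(ii) Predict $1$ iff there is a stored case with label $1$ such that the cases before it and the cases after it give the same support to label $1$. This happens iff the number of stored labels $1$ is odd. As in Theorem 7, $\hat R\in\{0,1\}$. □

By (i), the exponent $1/2$ in Theorem 8 is optimal. Moreover, Theorem 4 characterizes the maximum among continuous t-conorms. It is the only one for which the leave-one-out estimate of the undiscounted rule (1) has mean square error $o(n^{-1/2})$, uniformly over similarity measures and distributions with binary labels.

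## 7. Summary and future work

For independent, identically distributed cases and bounded loss, a fixed max–min formula is enough to make leave-one-out estimation reliable. The worst-case mean square error is of order $(\ln n)^{q-1}/n$ at nesting depth $q$, and large deviations are exponentially unlikely. The guarantee covers discounting, editing and logically specified decision principles on arbitrary instance spaces. Consistency of the estimate survives the counting of $n^{o(1)}$ cases. A final vote slows convergence, and a compensating t-conorm inside a maximum can destroy it.

These results concern the accuracy of the error estimate and do not say that the error itself is small. The constants are far too large for numerical use at ordinary sample sizes. The rules of Theorem 6 are constructed for the purpose, and it remains open whether the discounting scheme (2) itself incurs the logarithm. It would also be interesting to remove the $\varepsilon$ from Theorem 8 and to treat dependent observations.
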